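\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TC}{\textsc{TwinCert}}
\newcommand{\FDP}{\textsc{FairDP}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}
\title{TwinCert: Optimal Dimension-Free Fairness Certification with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \FDP{} theorem of Tran et al.\ bounds the group fairness gap of a differentially private (DP) classifier by $\tau_0+O(N^{-1/2})$. The constant $\tau_0$ is set by the noise in the last layer, and it is small only when every prediction is close to a coin flip. This paper presents \TC, a polynomial-time mechanism that keeps this worst-case certificate, up to a chosen slack $s\ge0$, and adds a second certificate that vanishes with the sample size. Given $K$ groups, on the order of $m$ records per group, and a target gap $\gamma$, the released model has gap at most $\gamma+\widetilde O(\Psi)$. Its error is within $\widetilde O(\Psi)$ of the best $\gamma$-fair linear head of norm $B$ and range $[-\tau_0,\tau_0]$, where
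\[
\Psi=\frac{B}{\sqrt m}+\min\Big\{\frac{B\sqrt K+B^2/s}{m\epsilon},\ \frac{B}{\sqrt{m\epsilon}}\Big\}.
\]
The same guarantee holds against all mixtures of \FDP{} heads, with $B\le\sqrt2/(1-\tau_0)$. The rate does not depend on the dimension, and the model does not use the protected attribute. A lower bound shows that $\Psi$ is optimal up to logarithmic factors: in all five parameters for linear heads, and in $m$, $K$ and $\epsilon$ for \FDP{} heads.
\end{abstract}

\section{Introduction}

A classifier that decides on loans, jobs or treatments is usually expected to meet two requirements. It should reveal little about the people in its training set, and it should treat protected groups alike. Differential privacy (DP) gives a provable form of the first requirement. For the second, an auditor needs a \emph{fairness certificate}, that is, a proven bound on the gap between the groups' prediction rates.

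Tran et al.~\cite{fairdp} obtained both guarantees from the same noise. In their mechanism \FDP, the last Gaussian perturbation of the scoring layer randomizes each decision. Let $R$ bound the ratio between the norm of that layer and the noise level, and let $N$ be the size of the released ensemble. Their main result, Theorem~2 of~\cite{fairdp}, states that the fairness gap is at most
\begin{equation}\label{eq:old}
\tau_0+O(N^{-1/2}),\qquad \tau_0=\erf(R/\sqrt2).
\end{equation}
This certificate holds for every data distribution and every model dimension. However, \emph{at a given $R$ it does not improve with more data, and making it small destroys accuracy}. Its proof confines each acceptance probability to $[\frac{1-\tau_0}2,\frac{1+\tau_0}2]$, so $\tau_0=0.1$ limits accuracy to $55\%$.

Our goal is to keep this worst-case protection while certifying a vanishing gap on the actual population, at a vanishing cost in accuracy relative to the best fair head. There are two obstacles. \textbf{(1)} The norm of the privacy noise grows with the dimension, and the dimension-free rate for general Lipschitz losses has a privacy term of order $(m\epsilon)^{-1/2}$. \textbf{(2)} The model cannot see the group of a test point, so noise added to protect one group shifts the prediction rates of all the others.

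\textbf{Contributions.} First, we give a mechanism, \TC, that replaces the last stage of \FDP. For any $\gamma\in[0,1]$ and $s\in[0,1-\tau_0]$, its output $\hat g$ satisfies, with high probability,
\begin{equation}\label{eq:new}
\F(\hat g)\le\min\big\{\tau_0+s,\ \gamma+\widetilde O(\Psi)\big\},\qquad
\err(\hat g)\le\OPT_\gamma+\widetilde O(\Psi).
\end{equation}
Here $\F$ is the fairness gap, $\OPT_\gamma$ is the least error of a benchmark predictor with gap at most $\gamma$, and
\begin{equation}\label{eq:psi}
\Psi=\Psi(B,s)=\frac{B}{\sqrt m}+\min\Big\{\frac{B\sqrt K+B^2/s}{m\epsilon},\ \frac{B}{\sqrt{m\epsilon}}\Big\}.
\end{equation}
The bound $\tau_0+s$ holds surely and under every distribution. With $s=0$, \eqref{eq:new} contains \eqref{eq:old} without its Monte Carlo term and adds the vanishing certificate. With fixed $s>0$ and $K$, the privacy term falls to order $1/(m\epsilon)$ in every dimension. Second, we prove that no DP mechanism improves on $\Psi$ by more than a constant factor for linear heads. In particular, the factors $\sqrt K$ and $1/s$ are both necessary.

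\section{Background}

A dataset $D$ is a list of $n$ i.i.d.\ records $(x,a,y)$ with features $x\in\mathcal X$, group $a\in[K]$, $K\ge2$, and label $y\in\{0,1\}$. A predictor is a function $g:\mathcal X\to[-1,1]$. It outputs $\hat y=1$ with probability $(1+g(x))/2$, and $\err(g)=\Pr(\hat y\ne y)$. We write $\clip_\rho$ for truncation to $[-\rho,\rho]$. The notation $\widetilde O$ hides factors polylogarithmic in $K$, $m$, $1/\delta$ and the inverse failure probability $1/\beta$.

\textbf{Group Fairness.} Let $\mathcal E$ consist of the sure event (demographic parity), of the event $y=1$ (equal opportunity), or of the events $y=0$ and $y=1$ (equalized odds).
\begin{definition}
The fairness gap and the worst-case gap of $g$ are
\[
\F(g)=\max_{k,k'\in[K],\,e\in\mathcal E}\big[\Pr(\hat y=1\mid a=k,e)-\Pr(\hat y=1\mid a=k',e)\big],\qquad
\F_\infty(g)=\sup_{x,x'}\frac{g(x)-g(x')}2 .
\]
\end{definition}
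The probabilities are over a fresh record and the prediction coin, with $g$ held fixed. The quantity $\F_\infty(g)$ is the supremum of $\F(g)$ over all data distributions.

\textbf{Benchmark Classes.} Fix a feature extractor $\xi:\mathcal X\to\mathbb R^r\setminus\{0\}$ that does not depend on $D$. It may be public, or trained privately on other records. The predictors analyzed in~\cite{fairdp} are the \emph{\FDP{} heads}
\[
f_u(x)=\E_{\omega\sim\N(u,I)}\sgn\ip{\omega}{\xi(x)}=\erf\Big(\frac{\ip{u}{\xi(x)}}{\sqrt2\,\|\xi(x)\|}\Big),\qquad\|u\|\le R.
\]
Let $\mathcal G_R$ be the class of their mixtures.\footnote{In the notation of~\cite{fairdp}, the stated radius is $R=(M+\eta C/K)/\sigma_0$. The average of clipped gradients in that proof is bounded by $C$ rather than $C/K$, which gives $R=(M+\eta C)/\sigma_0$. Our upper bound holds for every $R$.} Every member satisfies $|f|\le\tau_0=\erf(R/\sqrt2)$. Two groups with embeddings $u$ and $-u$, where $\|u\|=R$, give $\F(f_u)=\tau_0$. So the leading term of \eqref{eq:old} cannot be lowered uniformly over this class, and the head has to be chosen differently.

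We also consider \emph{linear heads}. For a map $\psi:\mathcal X\to\mathbb R^N$ with $\|\psi(x)\|\le1$, and for $B\ge1$ and $\tau_0\in(0,1]$, let
\[
\mathcal L_{B,\tau_0}=\big\{\ip{w}{\psi(\cdot)}:\ \|w\|\le B,\ \sup\nolimits_x|\ip{w}{\psi(x)}|\le\tau_0\big\}.
\]
For either class, $\OPT_\gamma$ is the infimum of $\err(f)$ over members with $\F(f)\le\gamma$. Both classes contain the predictor $0$.

\textbf{Differential Privacy.} Two datasets are adjacent if one is obtained from the other by inserting a record.
\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$.
\end{definition}
Suppose that adaptively chosen vectors with $\ell_2$-sensitivities $\Delta_i$ are released with noise $\N(0,\sigma_i^2I)$. The combined release is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP for $\varrho=\sum_i\Delta_i^2/(2\sigma_i^2)$~\cite{bs}.

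\textbf{Concentration Bounds.} For $\ell>0$, each of the following standard statements fails with probability at most $2e^{-\ell}$.
\begin{itemize}
\item[(C1)] A $\N(0,\sigma^2)$ variable has absolute value at most $\sigma\sqrt{2\ell}$. An average of $m$ i.i.d.\ variables in $[-1,1]$ is within $\sqrt{2\ell/m}$ of its mean.
\item[(C2)] A $\chi^2$ variable with $k$ degrees of freedom is at most $2k+3\ell$~\cite{lm}.
\item[(C3)] A nonnegative supermartingale never exceeds $e^\ell$ times its initial value (Ville's inequality).
\item[(C4)] Fix $z\in\mathbb R^N$ and take $m$ i.i.d.\ pairs $(x,\varsigma)$ with $\varsigma\in\{\pm1\}$. Uniformly over $\|u\|\le B'$, the empirical mean of $\varsigma\clip_\rho\ip{z+u}{\psi(x)}$, $\rho\le1$, is within $2B'/\sqrt m+\sqrt{2\ell/m}$ of its expectation. This follows from symmetrization, contraction and McDiarmid's inequality~\cite[Ch.~26]{ssbd}.
\end{itemize}

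\section{Related Works}

Several private mechanisms have a vanishing fairness gap when the protected attribute is available at prediction time. These include the post-processing methods of Jagielski et al.~\cite{jag}, Ghoukasian and Asoodeh~\cite{ga}, Say et al.~\cite{say}, and Xue and Yu~\cite{xy}. \FDP{} and our mechanism predict without the attribute. For finite classes $\mathcal H$, Cummings et al.~\cite{cum} and Jagielski et al.~\cite{jag} give private fair learners. The attribute-blind bound of~\cite{jag} has a fairness violation of order at least $K\sqrt{\log|\mathcal H|/(m\epsilon)}$ for balanced groups, and its excess error carries an additional multiplier. Yaghini et al.~\cite{raco} prove convergence to stationary points for private rate-constrained training. Mangold et al.~\cite{man} bound the change in fairness caused by privacy, which leaves the gap itself uncontrolled.

For convex losses in dimension $d$, Zhou and Bassily~\cite{zb} obtain excess worst-group risk $\widetilde O(1/\sqrt m+\sqrt d/(m\epsilon))$. Dimension-free bounds for a single generalized linear loss are due to Jain and Thakurta~\cite{jt}, Song et al.~\cite{song}, and Arora et al.~\cite{arora}. The last of these shows that the optimal privacy term for Lipschitz losses is $\min\{B\sqrt{\mathrm{rank}}/(m\epsilon),B/\sqrt{m\epsilon}\}$, where the rank is that of the design matrix. Our bound replaces the rank, which can be as large as the sample, by $K+B^2/s^2$, and it enforces all fairness constraints at once.

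We borrow several tools. The game between a learner and an auditor who uses exponential weights follows~\cite{agarwal,jag}. Giving the learner a convex surrogate while the auditor sees the true rates is due to Cotter et al.~\cite{cotter}. Random features are from Rahimi and Recht~\cite{rr}. Song et al.~\cite{song} discard the noise orthogonal to all data points, which has no effect on predictions. Our new step is to discard the noise orthogonal to only $O(K)$ mean vectors. That noise does change individual predictions, but the slack $s$ absorbs it. The lower bound uses orthogonal points as in~\cite{song,arora}, an Assouad-type argument~\cite{asz}, and a version of a lemma of Karwa and Vadhan~\cite{kv}.

\section{Two Fairness Certificates with DP (TwinCert)}

\TC{} has two components: a noisy training routine that aims at a given error level, and a private search over that level. Throughout, $s\in[0,1-\tau_0]$, $\rho=\tau_0+s$, $\beta,\delta\in(0,1)$, $0<\epsilon\le3\log(1/\delta)$, and $m\ge2$ is a public batch size. Put
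\[
\ell=3\log\frac{8Km}{\beta},\qquad L=\lceil\log_2m\rceil,\qquad \sigma=\frac{12\sqrt{L\log(1/\delta)}}{m\epsilon},
\]
\begin{equation}\label{eq:alpha}
\alpha_1=\sigma\Big(B\sqrt K+\frac{B^2\sqrt{2\ell}}s\Big),\qquad
\alpha_2=B\sqrt{\sigma\sqrt{2\ell}},\qquad
\alpha=\frac{B+\sqrt\ell}{\sqrt m}+\min\{\alpha_1,\alpha_2\},
\end{equation}
with $\alpha_1=\infty$ when $s=0$. Thus $\alpha=\widetilde O(\Psi)$.

For linear heads, $\psi$ and $B$ are given. For $\mathcal G_R$, the mechanism draws $\omega_1,\dots,\omega_N$ independently from $\N(0,I_r)$ and uses
\begin{equation}\label{eq:features}
\psi(x)=\frac1{\sqrt N}\big(\sgn\ip{\omega_i}{\xi(x)}\big)_{i\le N},\qquad B=\sqrt2\,e^{R^2/2},\qquad N=\Big\lceil\frac{8(Km^2+e^{4R^2})}\beta\Big\rceil .
\end{equation}
Since $1-\erf(z)\le e^{-z^2}$ for $z\ge0$, we have $B\le\sqrt2/(1-\tau_0)$. Training takes place only if $\alpha\le1/2$. In that case $e^{R^2}\le m$, so the running time is polynomial in $n$, $K$, $m$, $r$ and $1/\beta$.

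\subsection{Group-wise Noisy Training}

\textbf{Cells.} Cell $0$ receives the first $2m$ records. Among the remaining records, cell $(k,e)$ receives the first $2m$ that satisfy $a=k$ and $e$. A cell with too few records is padded with dummy records that have $\psi=0$. There are at most $3K$ cells. The first $m$ records of cell $c$ form its training batch $S_c$, and the others form its validation batch.

Give a record the sign $\varsigma=1-2y$ in cell $0$ and $\varsigma=1$ elsewhere. Let $P_cg$, $\hat P_cg$ and $\hat P'_cg$ be the means of $\varsigma g(x)$ over the population of cell $c$, its training batch and its validation batch. Then $\err(g)=(1+P_0g)/2$.

\textbf{Constraints.} For an error level $v\in[0,1/2]$, we use at most $2K^2$ functions $V_j$:
\[
\tfrac12\big(P_{(k,e)}g-P_{(k',e)}g\big)-\gamma\quad(k\ne k',\ e\in\mathcal E),\qquad \tfrac12(1+P_0g)-v,\qquad\text{and}\quad 0.
\]
The last one, the null constraint, will control the norm of the iterates. Each has the form $V_j(g)=\sum_cA_{jc}P_cg-b_j$ with $\sum_c|A_{jc}|\le1$ and $|b_j|\le1$. Write $\hat V_j$ for the same expression with $\hat P_c$. The learner descends on
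\[
U_j(w)=\sum_c\frac{|A_{jc}|}m\sum_{S_c}\max\big\{\sgn(A_{jc})\,\varsigma\ip w{\psi(x)},\,-\rho\big\}-b_j .
\]
The function $U_j$ is convex and $1$-Lipschitz. Since $\clip_\rho$ is odd and $\clip_\rho(z)\le\max\{z,-\rho\}$,
\begin{equation}\label{eq:sur}
\hat V_j\big(\clip_\rho\ip w\psi\big)\le U_j(w).
\end{equation}
Algorithm~\ref{alg:train} gives the routine. It clips predictions and leaves the weights unconstrained.

\begin{algorithm}[h]
\caption{\textsc{Train}$(v)$}\label{alg:train}
\begin{algorithmic}[1]
\STATE Set $\eta=B^2/(\alpha m)$, $\eta'=\ell/(\alpha m)$, $w_1=0$, and $Q_{0,j}=0$ for all $j$.
\FOR{$t=1,\dots,m$}
\STATE Set $g_t=\clip_\rho\ip{w_t}\psi$ and $\lambda_{t,j}=e^{\eta'Q_{t-1,j}}/\sum_{j'}e^{\eta'Q_{t-1,j'}}$.
\STATE Compute a subgradient $\nabla_t$ of $\sum_j\lambda_{t,j}U_j$ at $w_t$, record by record.
\STATE Draw $\zeta_t\sim\N(0,m\sigma^2I_N)$, and $Z_{t,c}\sim\N(0,m\sigma^2)$ for each cell.
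\STATE $w_{t+1}=w_t-\eta(\nabla_t+\zeta_t)$
\STATE $Q_{t,j}=Q_{t-1,j}+\sum_cA_{jc}(\hat P_cg_t+Z_{t,c})-b_j$ for all $j$
\ENDFOR
\STATE \textbf{Return} $\frac1m\sum_{t=1}^mg_t$
\end{algorithmic}
\end{algorithm}

\subsection{Private Validation and Model Selection}

The value $\OPT_\gamma$ is unknown, so Algorithm~\ref{alg:main} locates it by bisection. Each candidate is tested on the validation batches.

\begin{algorithm}[h]
\caption{\TC}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\hat g=0$, $v_-=0$, $v_+=1/2$. If $\alpha>1/2$, \textbf{return} $\hat g$.
\FOR{$L$ rounds}
\STATE Set $v=(v_-+v_+)/2$ and $g=\textsc{Train}(v)$.
\STATE Release $\tilde P_c=\hat P_c'g+\N(0,\sigma^2)$ for each cell.
\STATE If $\max_j(\sum_cA_{jc}\tilde P_c-b_j)\le72\alpha$, accept: set $\hat g=g$ and $v_+=v$. Otherwise set $v_-=v$.
\ENDFOR
\STATE \textbf{Return} $\hat g$
\end{algorithmic}
\end{algorithm}

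\subsection{Privacy Guarantee and Fairness Certificates}

\textbf{Privacy.} A record influences at most two cells, so the sensitivity does not grow with $K$.

\begin{theorem}\label{thm:dp}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{theorem}
\begin{proof}
Inserting a record replaces at most one element in each batch of cell $0$ and of one other cell. Given the earlier releases, $w_t$ and $\lambda_t$ are fixed. A record of $S_c$ contributes to $\nabla_t$ a vector of norm at most $\sum_j\lambda_{t,j}|A_{jc}|/m$, and these bounds sum over $c$ to at most $1/m$. Hence $\nabla_t$ moves by at most $2/m$. At most two of the means $\hat P_cg_t$ move, each by at most $2/m$. A training step therefore has sensitivity at most $\sqrt{12}/m<4/m$, and so does a validation step. Composition gives
\[
\varrho\le Lm\cdot\frac{8}{m^3\sigma^2}+L\cdot\frac8{m^2\sigma^2}=\frac{\epsilon^2}{9\log(1/\delta)},
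\]
and so $\varrho+2\sqrt{\varrho\log(1/\delta)}\le\epsilon/3+2\epsilon/3$.
\end{proof}

\textbf{Certificates.} We now state the main result. Its accuracy claim uses Proposition~\ref{prop:train}, which is proved in the next section.

\begin{theorem}\label{thm:main}
Let the benchmark class be $\mathcal L_{B,\tau_0}$, or let it be $\mathcal G_R$ with the choices \eqref{eq:features}. Let $\gamma\in[0,1]$. The output of Algorithm~\ref{alg:main} always satisfies $\F_\infty(\hat g)\le\tau_0+s$. If $\Pr(a=k,e)\ge6m/n$ for all $k\in[K]$ and $e\in\mathcal E$, then with probability at least $1-\beta$,
\[
\F(\hat g)\le\gamma+75\alpha\qquad\text{and}\qquad\err(\hat g)\le\OPT_\gamma+77\alpha,
\]
where $\alpha=\widetilde O(\Psi)$ is defined in \eqref{eq:alpha}.
\end{theorem}
\begin{proof}
The first claim holds because $|\hat g|\le\rho$. If $\alpha>1/2$, the other claims hold for $\hat g=0$. Assume $\alpha\le1/2$, so that $m\ge4\ell$.

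\emph{Batches.} Extend $D$ to an infinite i.i.d.\ sequence and form the batches from that sequence. They are independent i.i.d.\ samples from the cell populations, and they equal the actual batches unless padding occurs. The hypothesis forces $n\ge12m$, so each cell $(k,e)$ expects at least $4m$ of the last $n-2m$ records. By the Chernoff bound, padding has probability at most $2Ke^{-m/2}\le\beta/4$. We work with the unpadded batches from now on.

\emph{Benchmark.} Fix $f^*$ in the class with $\F(f^*)\le\gamma$ and $\err(f^*)\le\OPT_\gamma+\alpha$. We claim that there is a vector $w^*$, determined by $f^*$ and the feature map, such that with probability at least $1-\beta/4$,
\begin{equation}\label{eq:close}
\|w^*\|\le B\quad\text{and}\quad|\ip{w^*}{\psi(x)}-f^*(x)|\le\alpha\ \text{ for every training record}.
\end{equation}
For linear heads this is immediate. For $f^*=\int f_u\,d\pi(u)\in\mathcal G_R$, let $\Lambda(\omega)=\int e^{\ip u\omega-\|u\|^2/2}d\pi(u)$ and $w_i^*=\Lambda(\omega_i)/\sqrt N$. Under $\omega\sim\N(0,I)$ we have $\E[\Lambda(\omega)\sgn\ip\omega{\xi(x)}]=f^*(x)$. Jensen's inequality gives $\E\Lambda^2\le e^{R^2}$ and $\E\Lambda^4\le e^{6R^2}$. By Chebyshev's inequality, $\|w^*\|^2>2e^{R^2}$ has probability at most $e^{4R^2}/N$. Likewise, the approximation fails at a given record with probability at most $e^{R^2}/(N\alpha^2)\le m/(2N)$. A union bound over at most $3Km$ records proves the claim.

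\emph{Bisection.} The search can visit fewer than $2m$ levels. Attach independent noise to each of them in advance, so that each level has a candidate $g$ that is independent of the validation batches. Definition \eqref{eq:alpha} implies $\sigma\sqrt{2\ell}\le\alpha$; see \eqref{eq:basic} below. By (C1), $|\tilde P_c-P_cg|\le3\alpha$ for all cells, except with probability $12Ke^{-\ell}$. Take a union bound of this event and the event in Proposition~\ref{prop:train} over all levels. The cost is at most $2m(30K^2m^2+12K)e^{-\ell}\le\beta/4$.

Outside the failure events, every accepted candidate has $\max_jV_j(g)\le75\alpha$. Hence $\F(\hat g)\le\gamma+75\alpha$ and $\err(\hat g)\le v_++75\alpha$ throughout the search, including at initialization. If $v\ge\err(f^*)$, then $V_j(f^*)\le0$ for all $j$. Proposition~\ref{prop:train} then gives $\max_jV_j(g)\le69\alpha$, and the level is accepted. So $v_-\le\err(f^*)$ at all times. At the end $v_+-v_-\le1/m\le\alpha$, which gives $\err(\hat g)\le\err(f^*)+76\alpha$.
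\end{proof}

\textit{\textbf{Remark 1.} Up to logarithmic factors, privacy does not affect the rate once $\epsilon\ge\min\{1,(\sqrt K+B/s)/\sqrt m\}$. For fixed $K$, $B$ and $s>0$, a privacy budget of order $m^{-1/2}$ therefore suffices for a certificate of order $m^{-1/2}$, whatever the dimension of the model.}

\section{Convergence and Generalization Analysis}

This section shows that Algorithm~\ref{alg:train} succeeds at every feasible level. The iterates are compared with a moving benchmark, namely $w^*$ plus most of the accumulated noise.

\begin{proposition}\label{prop:train}
Let $\alpha\le1/2$, and let the training batches be i.i.d.\ samples from their cells. Fix $\psi$, a level $v$, a vector $w^*$, and a predictor $f^*$ with $|f^*|\le\tau_0$ and $\max_jV_j(f^*)\le0$. Let $g=\textsc{Train}(v)$. The probability that \eqref{eq:close} holds and $\max_jV_j(g)>69\alpha$ is at most $30K^2m^2e^{-\ell}$.
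\end{proposition}
\begin{proof}
We use (C1)--(C4) at most $15K^2m^2$ times, and we assume that none of these uses fails. In Steps 1--3, bounds on the noise are applied conditionally on batches that satisfy \eqref{eq:close}.

Let $z_t=-\eta\sum_{i<t}\zeta_i$ and $\nu=\eta m\sigma=\sigma B^2/\alpha$. The vector $z_t$ is a centered spherical Gaussian with coordinate variance at most $\nu^2$, and it is independent of the batches. Let $p_c=\frac1m\sum_{S_c}\varsigma\psi(x)$. There are two cases.
\begin{itemize}
\item If $\alpha_1\le\alpha_2$, let $W$ be the span of the vectors $p_c$. Here $\dim W\le3K$, $\nu\sqrt K\le B$ and $\nu\sqrt{2\ell}\le s$.
\item If $\alpha_1>\alpha_2$, let $W=\{0\}$. Here $\nu\sqrt{2\ell}=\alpha_2^2/\alpha\le\alpha$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:basic}
\nu^2\dim W\le3B^2,\qquad2\nu^2\ell\le1,\qquad\sigma\sqrt{2\ell}\le\alpha,\qquad\max\{B^2,\ell\}\le\alpha^2m .
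\end{equation}
Let $\Pi$ be the orthogonal projection onto $W$, and put $z_t^\perp=z_t-\Pi z_t$.

\emph{Step 1: the auditor.} Let $Y_t=\sum_je^{\eta'Q_{t,j}}$ and $h_t=\sum_j\lambda_{t,j}\hat V_j(g_t)$. The increment of $Q_{t,j}$ is $\hat V_j(g_t)\in[-2,2]$ plus a centered Gaussian of variance at most $m\sigma^2$. Hoeffding's lemma gives
\[
\E[Y_t\mid\text{past}]\le Y_{t-1}\exp\big(\eta'h_t+\eta'^2(2+m\sigma^2/2)\big).
\]
Apply (C3) to the corresponding supermartingale and use $\log Y_0\le\ell$. For all $t\le m$,
\begin{equation}\label{eq:dual}
\max_jQ_{t,j}\le\sum_{i\le t}h_i+\frac{2\ell}{\eta'}+m\eta'\Big(2+\frac{m\sigma^2}2\Big)\le\sum_{i\le t}h_i+5\alpha m .
\end{equation}

\emph{Step 2: the moving benchmark is nearly feasible.} By (C1) applied to each cell, $\hat V_j(f^*)\le2\alpha$ for all $j$. Also by (C1), $|\ip{z_t^\perp}{\psi(x)}|\le\nu\sqrt{2\ell}\le\max\{s,\alpha\}$ for all $t\le m$ and all training records. Together with \eqref{eq:close}, this gives
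\[
|\ip{w^*+z_t^\perp}{\psi(x)}|\le\rho+2\alpha .
\]
At $w^*+z_t^\perp$, each maximum in the definition of $U_j$ therefore exceeds its first argument by at most $2\alpha$. The product $\ip{z_t^\perp}{p_c}$ is zero in the first case and has absolute value at most $\alpha$ in the second. Finally, $|\ip{w^*}{p_c}-\hat P_cf^*|\le\alpha$. Hence
\begin{equation}\label{eq:feas}
U_j(w^*+z_t^\perp)\le\sum_cA_{jc}\ip{w^*+z_t^\perp}{p_c}-b_j+2\alpha\le\hat V_j(f^*)+4\alpha\le6\alpha .
\end{equation}

\emph{Step 3: the learner.} Let $d_t=w_t-w^*-z_t^\perp$ and $d_{\max}=\max_{t\le m+1}\|d_t\|$. Then $\|d_1\|\le B$ and
\[
d_{t+1}=d_t-\eta(\nabla_t+\Pi\zeta_t),
\]
so only the noise inside $W$ enters the recursion. Convexity, \eqref{eq:sur} and \eqref{eq:feas} give $\ip{\nabla_t}{d_t}\ge h_t-6\alpha$. By \eqref{eq:dual}, $\sum_{i\le t}\ip{\nabla_i}{d_i}\ge\max_jQ_{t,j}-11\alpha m$. Expanding squares and using $\|\nabla_i\|\le1$,
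\[
\|d_{t+1}\|^2+2\eta\max_jQ_{t,j}\le B^2+22\eta\alpha m+2\eta^2m+2\eta^2\sum_{i\le m}\|\Pi\zeta_i\|^2-2\eta\sum_{i\le t}\ip{\Pi\zeta_i}{d_i}.
\]
The first three terms on the right total at most $25B^2$. By (C2) and \eqref{eq:basic}, the fourth is at most $(2\nu^2/m)(2m\dim W+3\ell)\le15B^2$. The fifth is a martingale whose increments are conditionally Gaussian with variance at most $4\nu^2\|d_i\|^2/m$. Apply (C3) to its exponential martingale with parameter $1/(4\nu^2)$. For all $t$, the fifth term is at most
\[
\frac1{2m}\sum_{i\le t}\|d_i\|^2+4\nu^2\ell\le\tfrac12d_{\max}^2+2 .
\]
Therefore $\|d_{t+1}\|^2+2\eta\max_jQ_{t,j}\le42B^2+d_{\max}^2/2$ for all $t\le m$. The null constraint ensures $\max_jQ_{t,j}\ge0$, so
\[
d_{\max}^2\le84B^2\qquad\text{and}\qquad\max_jQ_{m,j}\le42B^2/\eta=42\alpha m .
\]
The quantity $Q_{m,j}/m$ equals $\hat V_j(g)$ plus a centered Gaussian of variance at most $\sigma^2$. By (C1), $\hat V_j(g)\le43\alpha$ for all $j$.

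\emph{Step 4: generalization.} By (C2), $\|\Pi z_t\|^2\le\nu^2(2\dim W+3\ell)\le8B^2$ for all $t\le m$. Hence
\[
\|w_t-z_t\|=\|d_t+w^*-\Pi z_t\|\le(\sqrt{84}+1+\sqrt8)B\le13B .
\]
Since $z_t$ is independent of the batches, (C4) applies with $z=z_t$ and $B'=13B$. It gives $|P_cg_t-\hat P_cg_t|\le26\alpha$ for all $c$ and $t$. Averaging over $t$ yields $V_j(g)\le69\alpha$.
\end{proof}

\section{Tightness of the Certificates}

The next theorem applies to mechanisms with any output form and any running time. In its instances every pair $(a,y)$ has probability $1/(2K)$ and $n=12Km$, so the hypothesis of Theorem~\ref{thm:main} holds.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for each of the three fairness metrics, all $K,m\ge2$, $\epsilon\le1$, $\delta\le\epsilon/\sqrt m$, and $n=12Km$.

(a) Let $B\ge2$, $\tau_0\in[1/2,1]$ and $s\in[0,1-\tau_0]$, and put $\alpha_0=c\min\{1,\Psi(B,s)\}$. There are a map $\psi$ and a target $\gamma$ with the following property for the class $\mathcal L_{B,\tau_0}$. For every $(\epsilon,\delta)$-DP mechanism whose output $g$ always satisfies $\F_\infty(g)\le\tau_0+s$, there is a distribution under which
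\[
\Pr\big[\F(g)>\gamma+\alpha_0\ \text{ or }\ \err(g)>\OPT_\gamma+\alpha_0\big]\ge1/100 .
\]

(b) Let $R\ge1$. For a suitable extractor $\xi$ and target $\gamma$, the same conclusion holds for $\mathcal G_R$ with $\alpha_0=c\min\{1,\Psi(R,1)\}$ and no restriction on $\F_\infty(g)$.
\end{theorem}
\begin{proof}
In part (b), write $B=R$.

\emph{Step 1: a family of instances.} The parameters are an integer $H\ge1$ and numbers $\kappa\in\{0,\frac12\}$, $p\in(0,\frac16]$ and $b\in[0,\frac12]$. The domain consists of the points $x_i^+$ and $x_i^-$ for $0\le i\le2H$. Draw $\theta_1,\dots,\theta_H$ independently and uniformly from $\{\pm1\}$, and set $\theta_{H+i}=-\theta_i$. Define a distribution $G_1$ by
\[
G_1(x_0^\pm)=\frac14\pm\frac b2,\qquad G_1(x_i^\pm)=\frac1{4H}\Big(\frac12\mp p(\kappa+\theta_i)\Big)\quad(i\ge1).
\]
Let $G_2$ be $G_1$ with all superscripts reversed. In a \emph{pinned} instance, $G_3,\dots,G_{4H+2}$ are the point masses at the points $x_i^\pm$ with $i\ge1$. Every remaining $G_k$ is uniform on $\{x_0^+,x_0^-\}$.

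A record has independent uniform $a$ and $y$. With probability $1/2$ its feature is drawn from $G_a$. Otherwise the feature is $x_0^+$ if $y=1$ and $x_0^-$ if $y=0$. Put
\[
\Delta_i(g)=\frac{g(x_i^+)-g(x_i^-)}2,\qquad A(g)=\frac1{2H}\sum_{i=1}^{2H}(\kappa+\theta_i)\Delta_i(g).
\]
Direct computation gives, for each of the three metrics,
\begin{equation}\label{eq:ids}
\err(g)=\frac12-\frac{\Delta_0}4,\qquad\F(g)=\frac14\max_{k,k'}(\E_{G_k}g-\E_{G_{k'}}g),\qquad\E_{G_1}g-\E_{G_2}g=2(b\Delta_0-pA).
\end{equation}

\emph{Step 2: three choices of parameters.} Let $c_1=10^{-4}$, and let $e_*,e_0,\dots,e_{2H}$ be orthonormal. Each choice specifies a benchmark $f_\theta$ with $f_\theta(x_i^-)=-f_\theta(x_i^+)$ and $\Delta_0(f_\theta)=1/2$, for which $A^*=A(f_\theta)$ does not depend on $\theta$. It also specifies numbers $t$ and $d$ and a tolerance $\alpha'$. We always set $\gamma=t/2$ and $b=2(t+pA^*)\le1/2$.

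\textbf{(I) Model size.} The instance is unpinned, with $H=\lceil B^2\rceil$, $\kappa=t=0$, $d=1$, and $\Delta_i(f_\theta)=\theta_i/8$. Then $A^*=1/8$. Take
\[
p=c_1\min\big\{1,\max\{\sqrt{H/m},\,H/(m\epsilon)\}\big\},\qquad\alpha'=p/64 .
\]

\textbf{(II) Number of groups.} Let $H=\lfloor\min\{(K-2)/4,\,m\epsilon\}\rfloor$. This choice is available when $H\ge B^2$. The instance is pinned, with $\kappa=0$, $d=1$, $t=B/(8\sqrt H)$, and $\Delta_i(f_\theta)=\theta_it$. Then $A^*=t$. Take $p=c_1H/(m\epsilon)$ and $\alpha'=pt/8$.

In (I) and (II), let $\psi(x_i^\pm)=\xi(x_i^\pm)=\pm e_i$. We have $\sum_{i\ge0}\Delta_i(f_\theta)^2\le5B^2/16$ and $|f_\theta|\le1/2$, so $f_\theta\in\mathcal L_{B,\tau_0}$. For $|z|\le1/2$, the solution of $\erf(u/\sqrt2)=z$ satisfies $|u|\le3|z|/2$. Solving coordinate by coordinate shows that $f_\theta\in\mathcal G_B$ as well.

\textbf{(III) Worst-case slack,} for part (a) only. Let $d=4\max\{s,B/\sqrt{m\epsilon}\}$. This choice is available when $d\le1/2$. The instance is unpinned, with $H=\lfloor B^2/(5d^2)\rfloor\in[1,m\epsilon]$, $\kappa=1/2$ and $t=0$. Let $\psi(x_0^\pm)=\pm e_0$, and $\psi(x_i^\pm)=\pm(e_*+e_i)/\sqrt2$ for $i\ge1$. The benchmark has weight vector
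\[
\tfrac12e_0+\sqrt2\,\tau_0e_*-\sqrt2\,d\sum_{i:\theta_i=-1}e_i ,
\]
whose squared norm is at most $9/4+2B^2/5\le B^2$. Thus $\Delta_i(f_\theta)$ equals $\tau_0$ if $\theta_i=1$ and $\tau_0-d$ otherwise. Hence $f_\theta\in\mathcal L_{B,\tau_0}$ and $A^*=\tau_0/2+d/4\ge\rho/2+d/8$. Take $p=c_1H/(m\epsilon)$ and $\alpha'=pd/64$.

In every case $|\E_{G_k}f_\theta|\le t$ for all $k$. So $\F(f_\theta)\le\gamma$ and $\OPT_\gamma\le\err(f_\theta)$.

\emph{Step 3: a successful output is correlated with $\theta$.} Call $g$ successful if $\F(g)\le\gamma+\alpha'$ and $\err(g)\le\OPT_\gamma+\alpha'$. By \eqref{eq:ids}, success implies $\Delta_0\ge1/2-4\alpha'$ and $b\Delta_0-pA\le t+2\alpha'$. Hence $A(g)\ge A^*-4\alpha'/p$. In the three cases, $A(g)$ is therefore at least $1/16$, $t/2$ and $\rho/2+d/16$.

Let $u=1$, $2t$ and $\rho$ in the three cases. Success implies $|\Delta_i(g)|\le u$ for $i\ge1$. In (II) this follows from the point-mass groups, which give $|\Delta_i|\le t+2\alpha'$. In (III) it follows from $\F_\infty(g)\le\rho$. For any output $g$, define
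\[
q_i=\frac{u-\clip_u\Delta_i(g)}{2u}\in[0,1],\qquad\bar q=\frac1{2H}\sum_{i=1}^{2H}q_i,\qquad\Gamma=-\frac1{2H}\sum_{i=1}^{2H}\theta_iq_i .
\]
Since $\sum_i\theta_i=0$, a successful output has $A(g)=\kappa u+2u(\Gamma-\kappa\bar q)$. So $\Gamma$ is at least $1/32$, $1/8$ and $\bar q/2+d/32$ in the three cases. The variable $\phi=\Gamma/\max\{\bar q,d\}$ always lies in $[-1,1]$, and success implies $\phi\ge1/32$.

\emph{Step 4: the correlation is small on average.} We claim that every $[0,1]$-valued function $q$ of the output satisfies
\begin{equation}\label{eq:ind}
\E[q\mid\theta_i=-1]\le1.01\,\E[q\mid\theta_i=1]+d/100 .
\end{equation}
Fix the other independent signs, and let $P$ and $P'$ be the laws of a record for $\theta_i=-1$ and $\theta_i=1$. The flip changes four masses of $G_1$, and four of $G_2$, by $p/(2H)$ each. All these masses are at least $1/(16H)$. A feature is drawn from $G_1$ or $G_2$ with probability $1/K$. Bounding relative entropy by the $\chi^2$ divergence, we get
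\[
v:=\mathrm{TV}(P,P')\le\frac p{HK},\qquad\mathrm{KL}(P\|P')\le\frac{16p^2}{HK}.
\]
If $d=1$ and $p\le c_1\sqrt{H/m}$, Pinsker's inequality bounds the total variation distance between the two datasets by $10p\sqrt{m/H}\le1/100$. This proves \eqref{eq:ind}.

Otherwise $p\le c_1H/(m\epsilon)$, so $nv\le12c_1/\epsilon$. Write $P=(1-v)\mu_0+v\mu_1$ and $P'=(1-v)\mu_0+v\mu_2$ for probability measures $\mu_0,\mu_1,\mu_2$. Change the law of the records from $P'$ to $P$ one record at a time. At a given stage, let $E_j$ be the expectation of $q$ when the current record has law $\mu_j$. A replacement is a deletion followed by an insertion, so privacy gives
\[
E_1\le e^{2\epsilon}\min\{E_0,E_2\}+4\delta,\qquad\text{and hence}\qquad E_1-E_2\le7\epsilon\min\{E_0,E_2\}+4\delta .
\]
The current expectation $E=(1-v)E_0+vE_2$ thus increases by at most $v(7\epsilon E+4\delta)$. After $n$ stages,
\[
\E_Pq\le e^{7\epsilon nv}(\E_{P'}q+4nv\delta)\le e^{84c_1}\big(\E_{P'}q+48c_1\delta/\epsilon\big).
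\]
Since $\delta/\epsilon\le1/\sqrt m\le d$, averaging over the other signs proves \eqref{eq:ind}.

Apply \eqref{eq:ind} to $\tilde q_i=d\,q_i/\max\{\bar q,d\}$, which depends only on the output. Using $\E[\tilde q_i\mid\theta_i=1]\le2\E\tilde q_i$, we obtain $\E[-\theta_i\tilde q_i]\le(2\E\tilde q_i+d)/200$. The average of the $\tilde q_i$ is at most $d$, and the average of the $-\theta_i\tilde q_i$ equals $d\phi$. Hence $\E\phi\le3/200$. Markov's inequality for $1+\phi$ bounds the success probability by $1.015/(1+1/32)<0.99$. So for some $\theta$ the mechanism fails with probability at least $1/100$.

\emph{Step 5: combining the cases.} Up to absolute constants, the three tolerances are
\[
\min\Big\{1,\frac B{\sqrt m}+\frac{B^2}{m\epsilon}\Big\},\qquad
\min\Big\{\frac{B\sqrt K}{m\epsilon},\frac B{\sqrt{m\epsilon}}\Big\},\qquad
\min\Big\{\frac{B^2}{sm\epsilon},\frac B{\sqrt{m\epsilon}}\Big\}.
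\]
If (II) is unavailable, then $\min\{K,m\epsilon\}\le10B^2$, and the second expression is $O(B^2/(m\epsilon))$. If (III) is unavailable, the third expression equals $4B^2/(dm\epsilon)\le8B^2/(m\epsilon)$. In either situation (I) already covers the expression, after truncation at $1$. The available choice with the largest tolerance proves (a). Choices (I) and (II) prove (b).
\end{proof}

\textit{\textbf{Remark 2.} Every group has on the order of $m$ records of its own, and the statistical term in \eqref{eq:alpha} depends on $K$ only logarithmically. Choice (II) shows that the privacy term nevertheless grows like $\sqrt K$ until $K$ reaches $m\epsilon$. Choice (III) shows that, for linear heads, keeping the worst-case certificate at exactly $\tau_0$ costs $B/\sqrt{m\epsilon}$ even with two groups.}

\section{Discussion}

For linear heads with $B\ge2$ and $\tau_0\ge1/2$, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to logarithmic factors in $m$, $K$, $\epsilon$, $B$ and $s$. For \FDP{} heads, they match in $m$, $K$ and $\epsilon$ for each fixed $R\ge1$ and $s>0$. The dependence on $R$ is not settled. The upper bound is polynomial in $1/(1-\tau_0)$, hence exponential in $R^2$, while the lower bound is polynomial in $R$.

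The guarantees concern a new last stage on top of a fixed extractor. They do not apply to the unmodified \FDP{} algorithm, and they say nothing about the quality of the extractor. The constants have not been optimized, and we report no experiments.

\section{Conclusion}

The distribution-free certificate of \FDP{} can be kept alongside a population certificate that vanishes with the sample size, with accuracy approaching that of the best fair mixture of heads. For bounded linear heads, the optimal cost of privacy is determined by the number of groups, the norm of the head and the slack in the worst-case certificate. The dimension of the model does not enter the bound.

\end{document}
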